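# Total variation asymptotics for Markov logic networks and lifted Bayesian networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Markov logic network (MLN) and a lifted Bayesian network (LBN) each specify, for every $n$, a random structure with domain $\{1,\dots,n\}$. Koponen proved that, over a language with a unary symbol, neither quantifier-free MLNs nor LBNs can reproduce all distributions of the other kind exactly. We study how well they can approximate each other as $n\to\infty$.

For every nonempty language we construct a quantifier-free MLN whose total variation distance from all LBNs tends to 1. We also construct an LBN whose distance from every MLN, with or without quantifiers, tends to 1.

Call an LBN *mild* if its conditional probabilities stay $n^{-o(1)}$ away from 0 and 1. We prove a dichotomy, with the optimal rate. A quantifier-free MLN either equals, for all $n$, an LBN in which the probability of $R(\bar a)$ depends only on the quantifier-free type of $\bar a$, or its distance from every mild LBN tends to 1. An extension to MLNs with quantifiers identifies exactly what MLNs and mild LBNs have in common, and confirms a conjecture of Koponen.

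The description of the common part fails if $n^{-o(1)}$ is replaced by $n^{-\alpha}$, for any $\alpha>0$. Whether a quantifier-free MLN can be approximated by an unrestricted LBN is undecidable.

## 1. Introduction

### 1.1. Undirected and directed lifted models

Statistical relational AI describes random structures, or "possible worlds", by specifications that make sense on every finite domain. A *Markov logic network* (MLN) [15] is a list of weighted first-order formulas, and a world gains probability from each tuple that satisfies one of them. A *lifted Bayesian network* (LBN) generates the relations one after another along a directed acyclic graph.

For example, an MLN may reward worlds in which friends have the same smoking habits. An LBN may first choose the smokers and then make friendship more likely between people with the same habits. Much more is known about directed models on large domains, so it is useful to know when one kind of model can stand in for the other.

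### 1.2. Exact and approximate representation

Koponen [8, Theorem 3.16] proved the following for languages with a unary symbol. Some quantifier-free MLN differs from each LBN on all large domains, and some LBN differs from each quantifier-free MLN on all large domains.

Two different distributions may still be almost impossible to tell apart. The only quantitative separation of the two formalisms in [8] is a gap of $0.01$, in one direction, for the language with a single unary symbol [8, Theorem 3.9]. This leaves three questions. How large can the gap be? Does it survive when quantifiers are allowed, or when there is no unary symbol? Which distributions do the two formalisms share?

### 1.3. Contributions

Theorem 4.1 answers the first two questions. Over every nonempty language the total variation distance can tend to 1 in both directions, and quantifiers do not help the MLNs.

Theorem 2.6 and Corollary 2.8 answer the third question for mild LBNs. Up to vanishing error, the common part consists of the *local* LBNs, which look only at the elements of the atom being generated. For quantifier-free MLNs the conclusion is exact: unless its distance from every mild LBN tends to 1, such an MLN *equals* a local LBN on every domain. There is no restriction on the language, or on the number, arities and weights of the soft constraints.

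Section 3 specializes this to the uniform distribution. In [8, Theorem 2.8], MLNs with one soft constraint are separated from that distribution under several hypotheses. Theorem 3.1 gives a necessary and sufficient condition for every MLN. Corollary 3.3 then proves the conjecture of [8, Remark 3.15] that quantifiers cannot be eliminated from MLNs, even approximately.

Section 5 shows that the threshold $n^{-o(1)}$ in the description of the common part is sharp, and that no effective classification exists for arbitrary LBNs.

### 1.4. Related work and discussion

The closest work is [8], whose definitions of MLNs and LBNs we use. Koponen and Weitkämper [9] compare formalisms up to asymptotic total variation equivalence. Local LBNs are the quantifier-free networks of [7] with probabilities in $(0,1)$. Buchman and Poole [2] proved negative results about representing aggregators exactly in MLNs, and Malhotra and Serafini [10] characterized the projective two-variable MLNs.

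Since [8] appeared, Tousinejad and Koponen have analysed first-order limit laws for a family of two-variable MLNs [17] and for soft clique constraints [18]. Those results describe particular families in detail, while the dichotomy here concerns all MLNs. For certain exponential random graphs, whose weights are scaled with $n$, the total variation distance from Erdős–Rényi graphs is known to tend to 1; see [19] and its references.

Our main tool is anti-concentration of polynomials. The idea of deriving it from bounds on average sensitivity comes from the work of Kane [6] and of Meka, Nguyen and Vu [12]; see also [5]. Lemma A.5 is a version of that argument. We combine it with the symmetry of MLNs and with a procedure that removes one relation symbol at a time.

### 1.5. Notation and terminology

Logarithms have base 2, $[n]=\{1,\dots,n\}$, and
$$\varepsilon_n:=\sqrt{(\log n)/n}.$$
A *language* $\sigma$ is a finite nonempty set of relation symbols of positive arity. It has $r$ symbols and maximal arity $\rho$. As in [8], a symbol may be declared irreflexive and symmetric. The set of $\sigma$-structures with domain $[n]$ is $\mathbf W_n$, and $\mathbb P_n^{uni}$ is the uniform distribution on it.

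We write $\mathcal A{\restriction}\tau$ for a reduct and $|\varphi(\mathcal A)|$ for the number of tuples that satisfy $\varphi(\bar x)$ in $\mathcal A$. For a sentence this *count* is 0 or 1. The constants true and false are regarded as quantifier-free formulas.

An *atom* is an expression $e=R(\bar a)$ with $\bar a$ a tuple of positive integers. If $R$ is irreflexive and symmetric, the entries must be distinct and their order is ignored. The *support* of an atom, or of a set of atoms, is the set of integers occurring in it. It *lies in* $D$ if its support is contained in $D$. A structure $\mathcal A\in\mathbf W_n$ is an assignment of values $x_e(\mathcal A)\in\{0,1\}$ to the atoms lying in $[n]$.

The *overlap* of two nonnegative measures on $\mathbf W_n$ is
$$\operatorname{ov}(\mathbb P,\mathbb Q)=\sum_{\mathcal A}\min\{\mathbb P(\mathcal A),\mathbb Q(\mathcal A)\}.$$
For probability distributions it is 1 minus the total variation distance, and it is at most $\mathbb P(\mathbf X)+\mathbb Q(\mathbf W_n\setminus\mathbf X)$ for every event $\mathbf X$. Two sequences of distributions, or the models that define them, are *asymptotically equivalent* if their overlap tends to 1. They are *asymptotically singular* if it tends to 0.

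## 2. Markov logic networks versus mild lifted Bayesian networks

This section recalls the two formalisms, introduces local and mild LBNs, and states the dichotomy.

**Definition 2.1.** An *MLN* over $\sigma$ is a finite set $\mathbb M$ of pairs $(\varphi(\bar x),w)$, where the *soft constraint* $\varphi$ is a first-order formula and $w\ge0$. Its *energy* and its distribution on $\mathbf W_n$ are
$$H^{\mathbb M}(\mathcal A)=\sum_{(\varphi,w)\in\mathbb M}w\,|\varphi(\mathcal A)|,\qquad \mathbb P_n^{\mathbb M}(\mathcal A)=2^{H^{\mathbb M}(\mathcal A)}/Z_n^{\mathbb M},$$
where $Z_n^{\mathbb M}$ is the normalizing constant.

**Remark 2.2.** (a) Every real polynomial in $n$ and counts $|\varphi_i(\mathcal A)|$ is the energy of an MLN, up to an additive function of $n$. Indeed, $n$ is the count of $x=x$, a product of counts is the count of a conjunction in disjoint variables, and $-|\varphi(\mathcal A)|=|\neg\varphi(\mathcal A)|-n^{|\bar x|}$. The MLN is quantifier-free if the $\varphi_i$ are.

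(b) Let $\Phi$ be such a polynomial with integer coefficients. As $|\mathbf W_n|\le2^{rn^\rho}$, the MLN with energy $(r+1)n^\rho\Phi$ gives probability at least $1-2^{-n^\rho}$ to the set of structures that maximize $\Phi$.

**Definition 2.3** ([8]). An *LBN* $\mathbb G$ consists of a directed acyclic graph on $\sigma$ and an isomorphism-invariant map $S_R$ for each $R\in\sigma$. This map takes a finite structure for the set $\operatorname{par}(R)$ of parents of $R$, together with an $R$-atom in its domain, to a number in $[0,1]$. The distribution of $\mathbb G$ is
$$\mathbb P_n^{\mathbb G}(\mathcal A)=\prod_e p_e^{\,x_e(\mathcal A)}(1-p_e)^{1-x_e(\mathcal A)},\tag{2.1}$$
where $e$ ranges over the atoms lying in $[n]$, and $p_e=S_R(\mathcal A{\restriction}\operatorname{par}(R),e)$ for an $R$-atom $e$.

**Definition 2.4.** (a) An LBN is *local* if every value $S_R(\mathcal B,e)$ belongs to $(0,1)$ and depends only on $e$ and the substructure of $\mathcal B$ on the support of $e$. In particular, it does not depend on the domain size.

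(b) An LBN $\mathbb G$ is *mild* if there are $\delta_n\in(0,1/2]$ with $\log(1/\delta_n)=o(\log n)$ such that, with $\mathbb P_n^{\mathbb G}$-probability tending to 1, all $p_e$ belong to $[\delta_n,1-\delta_n]$.

(c) Let $0<\delta\le1/2$. A distribution on $\mathbf W_n$ is *$\delta$-layered* if, for some enumeration $R_1,\dots,R_r$ of $\sigma$, it has the form (2.1), where for each $R_j$-atom $e$ the number $p_e\in[\delta,1-\delta]$ is an arbitrary function of $\mathcal A{\restriction}\{R_1,\dots,R_{j-1}\}$.

A local LBN uses finitely many probabilities, so its distributions are $\delta_0$-layered for a fixed $\delta_0$. A mild LBN may aggregate over the domain and depend on $n$ in any way. For instance, [8, Example 3.3] is local, while [8, Example 3.4] is mild and not local. Moving each $p_e$ to the nearest point of $[\delta_n,1-\delta_n]$ turns a mild LBN into an asymptotically equivalent sequence of $\delta_n$-layered distributions.

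A structure in $\mathbf W_n$ has the *$k$-extension property* if the following holds for every $D\subseteq[n]$ with $|D|<k$. Every assignment of truth values to the atoms that involve a new element $y$, and otherwise only elements of $D$, is realized by some $y\in[n]\setminus D$. From a formula $\varphi$ with at most $k$ variables one can compute a quantifier-free $\varphi^*$ that is equivalent to $\varphi$ in all such structures. This is the quantifier elimination behind the zero-one law [3, 4].

**Definition 2.5.** Given an MLN $\mathbb M$, fix $k\ge\rho$ such that each soft constraint has at most $k$ variables, free or bound. Let $\mathbf E_n\subseteq\mathbf W_n$ be the set of structures with the $k$-extension property. The *core* $\mathbb M^*$ is the quantifier-free MLN with energy $\sum_{(\varphi,w)\in\mathbb M} w|\varphi^*(\mathcal A)|$. If $\mathbb M$ is quantifier-free, we take $\mathbb M^*=\mathbb M$.

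Thus $\mathbb M$ and $\mathbb M^*$ have the same energy on $\mathbf E_n$. We do not assume that $\mathbf E_n$ is likely under $\mathbb M$.

**Theorem 2.6.** *For every MLN $\mathbb M$ there is $K$ such that the following holds for all $n\ge2$, all $0<\delta\le1/2$ and all $\delta$-layered distributions $\mathbb P$ on $\mathbf W_n$.*

*(a) If there is no local LBN $\mathbb G_0$ with $\mathbb P_m^{\mathbb M^*}=\mathbb P_m^{\mathbb G_0}$ for all $m$, then*
$$\operatorname{ov}(\mathbb P_n^{\mathbb M},\mathbb P)\le\delta^{-K}\varepsilon_n .$$

*(b) If $\mathbb G_0$ is such an LBN and $\lambda_n:=Z_n^{\mathbb M^*}/Z_n^{\mathbb M}$, then $\lambda_n=\mathbb P_n^{\mathbb M}(\mathbf E_n)+O(1/n)$ and*
$$\big|\operatorname{ov}(\mathbb P_n^{\mathbb M},\mathbb P)-\operatorname{ov}(\lambda_n\mathbb P_n^{\mathbb G_0},\mathbb P)\big|\le\delta^{-K}/n .$$

The proof is in Appendix B, and its idea is as follows. Given the earlier relations, $\log\mathbb P$ is affine in the atoms of the last relation, with coefficients of size at most $\log(1/\delta)$. Unless the energy is also affine in these atoms, with local coefficients, the logarithm of the likelihood ratio is too spread out for the distributions to overlap. If the energy has this form, we sum out the last relation and repeat.

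**Remark 2.7.** The proof uses a bound on average sensitivity (Theorem A.4(b)). Kane's published bound [6] gives every result of this paper with $\varepsilon_n$ replaced by $(\log n)^{O(1)}/\sqrt n$ in the upper bounds. Only the exact power of the logarithm relies on the preprint [14]. Example 3.2 shows that the rate $\varepsilon_n$ is optimal.

**Corollary 2.8.** *(a) A quantifier-free MLN either has the same distribution as a local LBN for all $n$, or is asymptotically singular to every mild LBN.*

*(b) A sequence of distributions is asymptotically equivalent both to some MLN and to some mild LBN if and only if it is asymptotically equivalent to a local LBN.*

**Proof.** Replace the mild LBN by $\delta_n$-layered distributions $\mathbb P_n$, and note that $\delta_n^{-K}\varepsilon_n\to0$. Part (a) now follows from Theorem 2.6(a).

For (b), suppose that $\operatorname{ov}(\mathbb P_n^{\mathbb M},\mathbb P_n)\to1$. Then Theorem 2.6(b) must apply, so $\operatorname{ov}(\lambda_n\mathbb P_n^{\mathbb G_0},\mathbb P_n)\to1$. Since $\lambda_n\le1+o(1)$, also $\operatorname{ov}(\mathbb P_n^{\mathbb G_0},\mathbb P_n)\to1$.

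Conversely, a local LBN is mild. The logarithm of (2.1) is then a linear combination of counts of quantifier-free formulas, so the LBN is also an MLN by Remark 2.2(a). $\square$

**Example 2.9.** Let $\mathbb M=\{(F(x,y)\to(S(x)\leftrightarrow S(y)),\,2)\}$. For $n=2$, summing out $F$ gives an interpretation of $S$ relative weight $8^2$ if $S(1)\leftrightarrow S(2)$ holds, and $5^2$ otherwise. So $S(1)$ and $S(2)$ are dependent, which cannot happen under a local LBN. This calculation on two elements shows that $\mathbb M$ is asymptotically singular to every mild LBN.

## 3. Arbitrary MLNs versus the uniform distribution

The uniform distribution is $\frac12$-layered, so Theorem 2.6 determines which MLNs are asymptotically singular to it. As a consequence, quantifiers add expressive power that no approximation can remove.

**Theorem 3.1.** *Let $\mathbb M$ be an MLN.*

*(a) If $\mathbb P_m^{\mathbb M^*}\neq\mathbb P_m^{uni}$ for some $m$, then $\operatorname{ov}(\mathbb P_n^{\mathbb M},\mathbb P_n^{uni})=O(\varepsilon_n)$.*

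*(b) Otherwise $\operatorname{ov}(\mathbb P_n^{\mathbb M},\mathbb P_n^{uni})=\mathbb P_n^{\mathbb M}(\mathbf E_n)+O(1/n)$.*

*In particular, a quantifier-free MLN is either uniform for all $n$ or asymptotically singular to the uniform distribution.*

**Proof.** (a) If Theorem 2.6(a) applies, we are done. Otherwise $\mathbb G_0$ is a non-uniform local LBN, and the claim follows from Theorem 2.6(b) and Lemma A.2.

(b) Apply Theorem 2.6(b) and use $\operatorname{ov}(\lambda_n\mathbb P_n^{uni},\mathbb P_n^{uni})=\min\{\lambda_n,1\}$. $\square$

Under its additional hypotheses, [8, Theorem 2.8] gives an exponentially small overlap. This is not possible in general.

**Example 3.2.** Let $R$ be unary and $\mathbb M=\{(R(x)\wedge\neg R(y),1)\}$. With $t=|R(\mathcal A)|-n/2$, the energy is $n^2/4-t^2$. Hence $\mathbb P_n^{\mathbb M}(\mathcal A)/\mathbb P_n^{uni}(\mathcal A)=2^{-t^2}/z_n$, where $z_n=O(n^{-1/2})$ is the uniform average of $2^{-t^2}$.

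For large $n$ this ratio is at least 1 whenever $t^2\le\frac14\log n$. That event has uniform probability at least $c\varepsilon_n$ for some $c>0$, so the overlap is at least $c\varepsilon_n$. The MLN is not uniform, and by Lemma A.2 it is not a local LBN. So the rate in Theorems 2.6(a) and 3.1(a) is attained.

**Corollary 3.3.** *Over every language there is an MLN $\mathbb M$ such that $\limsup_n\operatorname{ov}(\mathbb P_n^{\mathbb M},\mathbb P_n^{\mathbb M'})\le1/2$ for every quantifier-free MLN $\mathbb M'$.*

**Proof.** Let the sentence $\chi$ say that all relations are empty. The number $a(n)$ of atoms lying in $[n]$ is a polynomial in $n$. Let $\mathbb M$ have energy $a(n)|\chi(\mathcal A)|$. Then $\mathbb P_n^{\mathbb M}(\chi)\to1/2$, and $\mathbb P_n^{\mathbb M}(\mathcal A)\le\mathbb P_n^{uni}(\mathcal A)$ if $\mathcal A\not\models\chi$.

If $\mathbb M'$ is uniform, the overlap is at most $\mathbb P_n^{uni}(\chi)+\mathbb P_n^{\mathbb M}(\neg\chi)\to1/2$. Otherwise it is at most $\mathbb P_n^{\mathbb M}(\chi)+\operatorname{ov}(\mathbb P_n^{uni},\mathbb P_n^{\mathbb M'})$, which tends to $1/2$ by Theorem 3.1. $\square$

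This proves the conjecture in [8, Remark 3.15]. The witness proposed there, which concentrates on $|R(\mathcal A)|=3$, does not work. By Remark 2.2(b), it is asymptotically equivalent to the quantifier-free MLN with energy $-2n(|R(\mathcal A)|-3)^2$.

## 4. The relative strength of MLNs and LBNs over any language

We now strengthen the incomparability theorem of [8]. Part (a) below concerns all LBNs, mild or not. It needs a new MLN, because the one in [8] has overlap tending to $1/2$ with an LBN that leaves the unary relation empty.

**Theorem 4.1.** *Let $\sigma$ be any language.*

*(a) There are a quantifier-free MLN $\mathbb M$ and $c,C>0$ such that, for all large $n$,*
$$\sup_{\mathbb G}\ \operatorname{ov}(\mathbb P_n^{\mathbb M},\mathbb P_n^{\mathbb G})\le\begin{cases}C/\sqrt n&\text{if }\rho=1,\\ 2^{-cn^\rho}&\text{if }\rho\ge2,\end{cases}$$
*where $\mathbb G$ ranges over all LBNs over $\sigma$.*

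*(b) Let $\mathbb G$ be the LBN without edges that makes each atom true with probability $\frac12+\frac14n^{-1/4}$. Then $\operatorname{ov}(\mathbb P_n^{\mathbb M},\mathbb P_n^{\mathbb G})=O(\varepsilon_n)$ for every MLN $\mathbb M$ over $\sigma$, with or without quantifiers.*

**Proof.** (a) Let $R$ have arity $\rho$. For $D\subseteq[n]$, let $\mathcal A_D$ be the structure in which $R$ holds of exactly the repetition-free tuples from $D$ and all other relations are empty. These are exactly the structures that satisfy the following universal conditions:

- All relations other than $R$ are empty.
- $R$ holds only of repetition-free tuples.
- If $R(\bar x_1),\dots,R(\bar x_\rho)$ hold and $z_1,\dots,z_\rho$ are distinct, with $z_i$ an entry of $\bar x_i$, then $R(\bar z)$ holds.

Let $Y(\mathcal A)$ be the total number of tuples that violate these conditions. It is a sum of counts of quantifier-free formulas. Put $X=|R(\mathcal A)|$ and $N=n(n-1)\cdots(n-\rho+1)$, and obtain $\mathbb M$ by applying Remark 2.2(b) to
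$$\Phi=X(N-X)-n^{2\rho}Y .$$
We have $\Phi<0$ if $Y\ge1$, whereas $\Phi(\mathcal A_\emptyset)=0$. So the maximizers are those $\mathcal A_D$ for which $X$ is closest to $N/2$. Adding an element to $D$ changes $X$ by $O(n^{\rho-1})$, so a maximizer has $\beta:=X/N=\frac12+O(1/n)$.

Let $\mathbb G$ be any LBN, and let $N'\ge\binom n\rho$ be the number of repetition-free $R$-atoms lying in $[n]$. In $\mathcal A_D$ the parents of $R$ are empty. By isomorphism invariance, these $N'$ atoms therefore have a common conditional probability $p$. For a maximizer we get
$$\mathbb P_n^{\mathbb G}(\mathcal A_D)\le\big(p^\beta(1-p)^{1-\beta}\big)^{N'}\le\big(\beta^\beta(1-\beta)^{1-\beta}\big)^{N'}=2^{-N'(1-O(n^{-2}))},$$
uniformly in $\mathbb G$.

If $\rho=1$ there are at most $2\binom n{\lfloor n/2\rfloor}$ maximizers, so their total $\mathbb P_n^{\mathbb G}$-probability is $O(n^{-1/2})$. If $\rho\ge2$ there are at most $2^n$, so it is $2^{-\Omega(n^\rho)}$. The other structures have total $\mathbb P_n^{\mathbb M}$-probability at most $2^{-n^\rho}$, and (a) follows.

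(b) The distributions $\mathbb P_n^{\mathbb G}$ are $\frac14$-layered. By Theorem 2.6 it suffices to show that $\operatorname{ov}(\mathbb P_n^{\mathbb G_0},\mathbb P_n^{\mathbb G})=O(1/n)$ for every local $\mathbb G_0$. If $\mathbb G_0$ is not uniform, this follows from Lemma A.2.

If $\mathbb G_0$ is uniform, consider the event that the proportion of true atoms exceeds $\frac12+\frac18n^{-1/4}$. There are at least $n$ atoms when $n>\rho$, so Hoeffding's inequality bounds the overlap by $2\exp(-\sqrt n/32)$. $\square$

**Remark 4.2.** For $\rho\ge2$ the order $n^\rho$ in (a) is optimal, since every distribution has overlap at least $1/|\mathbf W_n|\ge2^{-rn^\rho}$ with the uniform one.

## 5. Mild versus arbitrary lifted Bayesian networks

The classification in Section 2 was proved for mild LBNs. The next two theorems, proved in Appendices C and D, show that a hypothesis of this kind is needed. The first says that $n^{-o(1)}$ is the exact threshold in Corollary 2.8(b).

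**Theorem 5.1.** *There is a language over which, for every $\alpha>0$, there are an MLN $\mathbb M$ and an LBN $\mathbb G$ with the following properties. For large $n$, all conditional probabilities of $\mathbb G$ belong to $[n^{-\alpha},1-n^{-\alpha}]$. The models $\mathbb M$ and $\mathbb G$ are asymptotically equivalent, and both are asymptotically singular to every local LBN.*

The second says that, for arbitrary LBNs, even quantifier-free MLNs admit no effective classification.

**Theorem 5.2.** *(a) Given an MLN with rational weights, one can decide which case of Theorem 2.6 holds. In particular, it is decidable whether a quantifier-free MLN with rational weights is asymptotically equivalent to a mild LBN.*

*(b) Over some fixed language of unary symbols, it is undecidable whether a quantifier-free MLN with integer weights is asymptotically equivalent to an LBN. This remains so under the promise that otherwise it is asymptotically singular to every LBN.*

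## 6. Conclusion

Over every language, each of the two formalisms contains a model that is asymptotically as far as possible from every model of the other. MLNs and mild LBNs share only the local LBNs, and a quantifier-free MLN that has non-vanishing overlap with a mild LBN is already a local LBN.

By Theorem 2.6, the dichotomy for a given MLN extends to conditional probabilities as small as $n^{-c}$, with $c>0$ depending on the MLN. The MLNs in Theorem 5.1 use quantifiers. We do not know whether, for quantifier-free MLNs, $c$ can be chosen to depend only on the language.

## Appendix A. Auxiliary results

In Appendices A and B we have $n\ge2$ and $0<\delta\le1/2$. We write $X\lesssim Y$ if $X\le\delta^{-K}Y$ for a constant $K$. This constant does not depend on $n$, on $\delta$, on the distribution, or on the intervals and thresholds involved. The notation absorbs constant factors. When proving that a probability is $\lesssim Y$ with $Y\ge1/n$, we may assume that $n$ is large and that $\delta\ge1/n$, since otherwise a larger $K$ makes the claim trivial.

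A $\delta$-layered structure can be generated from independent uniform variables $\xi_e\in[0,1]$ by setting $x_e=1$ exactly when $\xi_e<p_e$, one symbol after another. Say that $x_e=1$ is *forced* if $\xi_e<\delta$, and that $x_e=0$ is *forced* if $\xi_e\ge1-\delta$. A forced value is always taken. Each value is forced with probability $\delta$, independently for different atoms.

**Lemma A.1.** *For fixed $k$, a $\delta$-layered structure fails the $k$-extension property with probability $\lesssim1/n$.*

**Proof.** Let $u$ be the number of atoms lying in $[k]$. There are $O(n^k)$ choices of $D$ and of the assignment. For each choice, the required values are forced for a given $y$ with probability at least $\delta^u$, independently for different $y$. For $n\ge2k$ the failure probability is thus $O(n^k)\exp(-\delta^un/2)$. Now use $\exp(-t)\le(k+1)!\,t^{-k-1}$. $\square$

**Lemma A.2.** *Let $\mathbb G_0$ be a local LBN whose distribution is not uniform for some domain size. Let $\mathbb P_n$ make the atoms true independently with probability $p_n\to1/2$. Then $\operatorname{ov}(\mathbb P_n^{\mathbb G_0},\mathbb P_n)\le2^{-cn}$ for some $c>0$ and all large $n$.*

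**Proof.** Under $\mathbb G_0$, the value $x_e$ is a function, independent of $n$, of those $\xi_{e'}$ for which $e'$ lies in the support of $e$. Hence the substructures on $\lfloor n/\rho\rfloor$ disjoint sets of size $\rho$ are independent, each with law $\mathbb P_\rho^{\mathbb G_0}$. This law is not uniform, since otherwise all conditional probabilities of $\mathbb G_0$ would be $1/2$.

Choose $\mathcal C\in\mathbf W_\rho$ with $\mathbb P_\rho^{\mathbb G_0}(\mathcal C)\ne\mathbb P_\rho^{uni}(\mathcal C)$. Under $\mathbb P_n$ the same substructures are independent, and their law tends to the uniform one. Apply Hoeffding's inequality to the frequency of $\mathcal C$. $\square$

**Lemma A.3.** *If $\mathbb P$ is a positive probability distribution and $\mathbb Q$ is a measure of total mass at most 1, then*
$$\operatorname{ov}(\mathbb Q,\mathbb P)\le2/n+\mathbb P\big(1/n\le\mathbb Q/\mathbb P\le n\big).$$

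**Proof.** The set where $\mathbb Q<\mathbb P/n$ has $\mathbb Q$-mass at most $1/n$. The set where $\mathbb Q>n\mathbb P$ has $\mathbb P$-mass at most $1/n$. $\square$

The *average sensitivity* of a Boolean function on $\{0,1\}^m$ is the expected number of coordinates whose change alters its value, at a uniformly random point. Let $\Lambda_d(n)$ be the least number $\Lambda\ge1$ with the following property: for all $m\le n$ and all real polynomials $q$ of degree at most $d$ on $\{0,1\}^m$, the indicator of $q\ge0$ has average sensitivity at most $\Lambda\sqrt m$. We quote the following results.

**Theorem A.4.** *(a)* (Hypercontractivity [13, Theorem 10.21].) *If $g$ has degree at most $d$ in independent 0/1-variables with means in $[\delta,1-\delta]$, then $\mathbb E[g^4]\le(9/\delta)^d\,\mathbb E[g^2]^2$.*

*(b) For fixed $d$, $\Lambda_d(n)$ is bounded by a polynomial in $\log n$* [6, Theorem 2]. *In fact $\Lambda_d(n)\le8d$* [14].

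**Lemma A.5.** *Fix $d\ge1$. Let $f$ be a multilinear polynomial of degree at most $d$ in independent 0/1-variables with means in $[\delta,1-\delta]$. Suppose there are $m\le n$ disjoint groups of variables such that, within each group, the squares of the coefficients of the monomials of degree $d$ sum to at least $a^2$, where $a>0$. Then every interval $I$ of length $\ell$ satisfies*
$$\Pr(f\in I)\lesssim(1+\ell/a)\,\Lambda_{2d}(n)/\sqrt m .$$

**Proof.** Condition on the variables outside the groups. This does not change the coefficients mentioned. By covering $I$, it suffices to treat a closed interval $J$ of length $\ell_0=a(\delta/2)^{d/2}$. Let $t$ be its midpoint.

Fix all groups but one, and regard $g=f-t$ as a function of the remaining group. Expand $g$ in the orthonormal basis of products of standardized variables. Each variable has variance at least $\delta/2$, so the terms of degree $d$ give $\mathbb E[g^2]\ge\ell_0^2$. By Theorem A.4(a) and the Paley–Zygmund inequality, $g^2\ge\ell_0^2/2$ with probability at least $\frac14(\delta/9)^d$. In that case $f\notin J$.

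Let $Y$ be the vector of all variables, and let $Y^{(i)}$ arise from it by resampling group $i$. We have shown that
$$\sum_{i=1}^m\Pr\big(f(Y)\in J,\ f(Y^{(i)})\notin J\big)\ge\tfrac m4(\delta/9)^d\Pr(f(Y)\in J).\tag{A.1}$$

Now take two independent samples of each group, and let a uniform $z\in\{0,1\}^m$ select one sample per group. The vectors selected by $z$, and by $z$ with coordinate $i$ changed, have the joint law of $(Y,Y^{(i)})$. Given the samples, $f$ is a polynomial of degree at most $d$ in $z$. The condition $f\in J$ reads $\ell_0^2/4-(f-t)^2\ge0$, which has degree at most $2d$. So the left side of (A.1) is at most $\Lambda_{2d}(n)\sqrt m$. $\square$

## Appendix B. Proof of Theorem 2.6

We begin with part (b). On $\mathbf E_n$ we have $\mathbb P_n^{\mathbb M}=\lambda_n\mathbb P_n^{\mathbb G_0}$. Hence $\mathbb P_n^{\mathbb M}(\mathbf E_n)=\lambda_n\mathbb P_n^{\mathbb G_0}(\mathbf E_n)$, and the two overlaps differ by at most $\mathbb P(\mathbf W_n\setminus\mathbf E_n)$. Both claims follow from Lemma A.1.

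For part (a), it suffices to treat each of the finitely many enumerations of $\sigma$ separately. Fix one, $R_1,\dots,R_r$, and let $\sigma_j=\{R_1,\dots,R_j\}$, with $\sigma_0=\emptyset$. All layered distributions below refer to this enumeration. Let $k$ be as in Definition 2.5, let $d^*$ be the number of atoms lying in $[k]$, and put $\Lambda=\Lambda_{2d^*}(n)$. We shall prove that the overlap is $\lesssim\Lambda\varepsilon_n$.

### B.1. Invariant polynomials

For a finite set $S$ of atoms, let $x_S=\prod_{e\in S}x_e$. For a permutation $\pi$ of $[n]$, define $\mathcal A^\pi$ by $x_e(\mathcal A^\pi)=x_{\pi e}(\mathcal A)$. If $\mathcal A$ has a $\delta$-layered distribution, then so do $\mathcal A^\pi$ and $\mathcal A{\restriction}\sigma_j$.

**Definition B.1.** Let $s\ge0$. An *$s$-polynomial* over $\sigma_j$ is a family $f=(c_S)$ of real polynomials in one variable, indexed by the finite sets of $\sigma_j$-atoms, such that:

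1. $c_S=0$ if the support of $S$ has more than $k$ elements;
2. $c_{\pi S}=c_S$ for every permutation $\pi$ of the positive integers that fixes $[s]$ pointwise.

Its value at a structure $\mathcal A$ on $[n]$, where $n\ge s$, is $f(\mathcal A)=\sum_Sc_S(n)x_S(\mathcal A)$, summed over the $S$ lying in $[n]$. An atom *occurs* in $f$ if it belongs to some $S$ with $c_S\ne0$. We call $f$ a *number* if no atom occurs in it and $c_\emptyset$ is constant.

The degree of $f$ in the variables $x_e$ is at most $d^*$.

**Lemma B.2.** *For each set $D$ of at most $k$ positive integers, let $F_D$ be a real function of the atoms lying in $D$. Suppose that this family is invariant under renaming of elements. Then $\sum_{D\subseteq[n],\,|D|\le k}F_D$ is given, for all $n$, by one 0-polynomial. In particular, this holds for $H^{\mathbb M^*}$.*

**Proof.** Write each $F_D$ as a multilinear polynomial. Let $S$ have a support of size $v$. For $D$ containing this support, the coefficient of $x_S$ in $F_D$ is a real number $b_{|D|,S}$ that depends only on $|D|$ and on $S$ up to renaming. So we can take $c_S(n)=\sum_{l=v}^kb_{l,S}\binom{n-v}{l-v}$. For $H^{\mathbb M^*}$, group the counted tuples by their sets of entries. $\square$

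We use two operations on an $s$-polynomial $f$ over $\sigma_j$.

*Substitution.* For a $\sigma_j$-structure $\mathcal C$ on $[s]$, let $f[\mathcal C]$ result from replacing each $x_e$ with $e$ lying in $[s]$ by $x_e(\mathcal C)$. This is an $s$-polynomial in which no atom lying in $[s]$ occurs. If $f\ne0$, then $f[\mathcal C]\ne0$ for some $\mathcal C$, because a multilinear polynomial is determined by its values on 0/1-vectors.

*Taking a coefficient.* Let $T$ be a set of $R_j$-atoms whose support, together with $[s]$, equals $[s']$. Let $\partial_Tf$ be the family $(c_{T\cup U})_U$, where $U$ ranges over the finite sets of $\sigma_{j-1}$-atoms. It is an $s'$-polynomial over $\sigma_{j-1}$. Once the reduct $\mathcal B=\mathcal A{\restriction}\sigma_{j-1}$ is fixed, $f(\mathcal A)$ is a polynomial in the $R_j$-atoms. By invariance, for every permutation $\pi$ of $[n]$ that fixes $[s]$ pointwise,
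$$\text{the coefficient of }x_{\pi T}\text{ in this polynomial is }(\partial_Tf)(\mathcal B^\pi).\tag{B.1}$$

### B.2. Invariant polynomials are rarely small

Let $s<s'$ and $D\subseteq[n]\setminus[s]$. A *placement in $D$* is an injection $\pi:[s']\to[s]\cup D$ that fixes $[s]$ pointwise. We extend each placement, in some fixed way, to a permutation of $[n]$.

**Lemma B.3.** *Let $g$ be an $s'$-polynomial in which no atom lying in $[s]$ occurs, and let $\mathcal C$ be a structure on $[s']$. Suppose that $|g[\mathcal C]|<\theta$ has probability at most $\zeta$ under every $\delta$-layered distribution on domain $[n]$. Put $\eta=\delta^u$, where $u$ is the number of atoms lying in $[s']$.*

*Let $D_1,\dots,D_m\subseteq[n]\setminus[s]$ be disjoint sets of size at least $s'-s$, and let $\mathcal B$ be $\delta$-layered. Call $D_i$ rich if $|g(\mathcal B^\pi)|\ge\theta$ for a proportion at least $\eta/4$ of the placements $\pi$ in $D_i$. Then at least $\eta m/8$ of the sets are rich, except with probability at most*
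$$\frac8{\eta m}+\frac{32\zeta}{\eta^2}.$$

**Proof.** Call $\pi$ *forced* if $x_{\pi e}=x_e(\mathcal C)$ is forced for every atom $e$ that lies in $[s']$ but not in $[s]$. This has probability at least $\eta$, and it implies $g(\mathcal B^\pi)=g[\mathcal C](\mathcal B^\pi)$.

The proportion of forced placements in $D_i$ has mean at least $\eta$. So it is at least $\eta/2$ with probability at least $\eta/2$. These events are independent for different $i$, as they involve disjoint sets of variables $\xi_e$. By Chebyshev's inequality, at least $\eta m/4$ of them occur, except with probability at most $8/(\eta m)$.

Call $\pi$ *small* if $|g[\mathcal C](\mathcal B^\pi)|<\theta$. This has probability at most $\zeta$. By Markov's inequality, the proportion of small placements in $D_i$ reaches $\eta/4$ with probability at most $4\zeta/\eta$. By Markov's inequality again, this happens for fewer than $\eta m/8$ indices $i$, except with probability at most $32\zeta/\eta^2$.

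Outside the two exceptional events, at least $\eta m/8$ sets have a proportion at least $\eta/4$ of placements that are forced and not small. These sets are rich. $\square$

**Lemma B.4.** *Fix a nonzero $s$-polynomial $f$ in which no atom lying in $[s]$ occurs. Let $\mathbb P$ be $\delta$-layered.*

*(a) If some atom occurs in $f$, then $\mathbb P(|f|\le\theta)\lesssim\theta\Lambda/\sqrt n$ for all $\theta\ge1$.*

*(b) In any case there is $\gamma>0$, depending only on $f$, such that $\mathbb P(|f|<\gamma)\lesssim\Lambda/\sqrt n$.*

**Proof.** If no atom occurs, then $f$ is a nonzero polynomial in $n$. It is bounded away from 0 for large $n$, so (b) holds. If some atom occurs, then (b) follows from (a). We prove (a) by induction on the largest $j$ such that an $R_j$-atom occurs in $f$.

Let $d\ge1$ be the degree of $f$ in the $R_j$-atoms. Let $T$ be the set of $R_j$-atoms of a monomial that attains this degree. After renaming elements outside $[s]$, the support of $T$ together with $[s]$ is $[s']$, for some $s'>s$. Then $g=\partial_Tf$ is nonzero, and no atom lying in $[s]$ occurs in it. Choose $\mathcal C$ with $g[\mathcal C]\neq0$. Statement (b) holds for $g[\mathcal C]$, with some $\gamma$, by the induction hypothesis or because no atom occurs in it.

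Apply Lemma B.3 to $\mathcal B=\mathcal A{\restriction}\sigma_{j-1}$, with threshold $\gamma$ and $m=\lfloor(n-s)/(s'-s)\rfloor$ sets of size $s'-s$. Except with probability $\lesssim\Lambda/\sqrt n$, at least $\eta m/8$ sets are rich. Condition on such a $\mathcal B$.

By (B.1), each rich set provides a monomial $x_{\pi T}$ whose coefficient has absolute value at least $\gamma$. Monomials from different sets share no variable, because no atom of $T$ lies in $[s]$. Given $\mathcal B$, the $R_j$-atoms are independent with means in $[\delta,1-\delta]$. Lemma A.5, with $a=\gamma$ and $I=[-\theta,\theta]$, now gives (a). $\square$

### B.3. Removing a relation symbol

**Definition B.5.** Let $H$ be a 0-polynomial over $\sigma_j$. The symbol $R_j$ is *removable* from $H$ if:

1. $H$ has degree at most 1 in the $R_j$-atoms;
2. $(\partial_{\{e\}}H)[\mathcal C]$ is a number for every $v$, every $R_j$-atom $e$ with support $[v]$, and every $\sigma_{j-1}$-structure $\mathcal C$ on $[v]$.

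Suppose that $R_j$ is removable, and write $\mathcal B=\mathcal A{\restriction}\sigma_{j-1}$. By (B.1),
$$H(\mathcal A)=H'(\mathcal B)+\sum_eh_e(\mathcal B)\,x_e(\mathcal A).$$
Here $H'$ is a 0-polynomial over $\sigma_{j-1}$, and $e$ ranges over the $R_j$-atoms. The coefficient $h_e(\mathcal B)$ is isomorphism-invariant, and depends only on $e$ and the substructure on its support. Put
$$p_e=\frac{2^{h_e}}{1+2^{h_e}},\qquad\kappa_j=\prod_ep_e^{x_e}(1-p_e)^{1-x_e},\qquad H^-=H'+\sum_e\log(1+2^{h_e}).$$
Then $H=H^-+\log\kappa_j$. By Lemma B.2, $H^-$ is a 0-polynomial over $\sigma_{j-1}$.

Start with $H^{(r)}=H^{\mathbb M^*}$, and put $H^{(j-1)}=(H^{(j)})^-$ as long as $R_j$ is removable from $H^{(j)}$. If all symbols are removed, then $H^{(0)}$ depends only on $n$. In that case $\mathbb P_n^{\mathbb M^*}=\prod_j\kappa_j$ for all $n$. This is the distribution of a local LBN with $\operatorname{par}(R_j)=\sigma_{j-1}$.

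Under the hypothesis of Theorem 2.6(a), the procedure must therefore stop. So there is $j\ge1$ such that $R_j$ is not removable from $H^{(j)}$, and
$$2^{H^{\mathbb M^*}(\mathcal A)}=2^{H^{(j)}(\mathcal A\restriction\sigma_j)}\prod_{i>j}\kappa_i(\mathcal A).\tag{B.2}$$

**Lemma B.6.** *Fix a 0-polynomial $H$ over $\sigma_j$ from which $R_j$ is not removable. Let $\mathbb P$ be a $\delta$-layered distribution on the $\sigma_j$-structures with domain $[n]$, and let $L(\mathcal A)=H(\mathcal A)-\log\mathbb P(\mathcal A)$. Then $\mathbb P(L\in I)\lesssim\Lambda\varepsilon_n$ for every interval $I$ of length at most $3\log n$.*

**Proof.** Given $\mathcal B=\mathcal A{\restriction}\sigma_{j-1}$, the function $\log\mathbb P(\mathcal A)$ is affine in the $R_j$-atoms. Its coefficients $\log(p_e/(1-p_e))$ have absolute value at most $\log(1/\delta)$.

*Case 1: $H$ has degree $d\ge2$ in the $R_j$-atoms.* Choose a set $T$ of $d$ such atoms, with support $[v]$, for which $g=\partial_TH\ne0$. Then $v\ge2$, since at most one $R_j$-atom has a given singleton as its support. Choose $\mathcal C$ with $g[\mathcal C]\ne0$, and take $\gamma$ for $g[\mathcal C]$ from Lemma B.4(b).

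Apply Lemma B.3 with $s=0$, threshold $\gamma$, and $m=\lfloor n/b\rfloor$ sets of size $b=\lceil\log n\rceil$. We may assume $b\ge v+2$. Except with probability $\lesssim\Lambda/\sqrt n$, at least $\eta m/8$ sets are rich. Condition on such a $\mathcal B$.

A given monomial $x_{\pi T}$ arises from at most $v!$ placements. So each rich set contains the supports of at least $\frac\eta4\binom bv\ge\frac\eta4\binom b2$ monomials of degree $d$ whose coefficients in $H$ have absolute value at least $\gamma$. As $d\ge2$, these are also their coefficients in $L$.

Apply Lemma A.5 to $L$, with one group for each rich set, consisting of the $R_j$-atoms lying in it. We may take $a^2=\gamma^2\frac\eta4\binom b2$, so $(3\log n)/a\lesssim1$. The conditional probability of $L\in I$ is thus $\lesssim\Lambda/\sqrt m\lesssim\Lambda\varepsilon_n$.

*Case 2: $H$ has degree at most 1 in the $R_j$-atoms.* Then there are $e$, with support $[v]$, and $\mathcal C$ such that $g[\mathcal C]$ is not a number, where $g=\partial_{\{e\}}H$. Put
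$$\theta=\log(1/\delta)+\sqrt{\log n}.$$
If some atom occurs in $g[\mathcal C]$, then Lemma B.4(a) shows that $|g[\mathcal C]|<\theta$ has probability $\lesssim\Lambda\varepsilon_n$ under every $\delta$-layered distribution. Otherwise $g[\mathcal C]$ is a nonconstant polynomial in $n$. We may assume $\delta\ge1/n$, so $\theta\le2\log n$, and the probability is 0 for large $n$.

Apply Lemma B.3 with $s=0$, threshold $\theta$, and $m=\lfloor n/v\rfloor$ sets of size $v$. Except with probability $\lesssim\Lambda\varepsilon_n$, at least $\eta m/8$ of the $R_j$-atoms have coefficients of absolute value at least $\theta$ in $H$. Their coefficients in $L$ have absolute value at least $\sqrt{\log n}$. Condition on such a $\mathcal B$. Lemma A.5, with $d=1$ and $a=\sqrt{\log n}$, shows that $L\in I$ has conditional probability $\lesssim\Lambda\varepsilon_n$. $\square$

### B.4. End of the proof

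Let $\mathbb P$ be $\delta$-layered on $\mathbf W_n$. Take $j$ as in (B.2), and let $\mathbb P_j$ be the law of $\mathcal A{\restriction}\sigma_j$ under $\mathbb P$. Define
$$\widetilde{\mathbb P}(\mathcal A)=\mathbb P_j(\mathcal A{\restriction}\sigma_j)\prod_{i>j}\kappa_i(\mathcal A),\qquad \omega(\mathcal B)=\widetilde{\mathbb P}(\mathbf E_n\mid\mathcal A{\restriction}\sigma_j=\mathcal B).$$
The distribution $\widetilde{\mathbb P}$ is $\min\{\delta,\delta_0\}$-layered for a constant $\delta_0>0$ that depends only on $\mathbb M$. By Lemma A.1 and Markov's inequality, $\mathbb P_j(\omega<1/2)\lesssim1/n$.

The energies of $\mathbb M$ and $\mathbb M^*$ agree on $\mathbf E_n$, so (B.2) gives
$$\mathbb Q(\mathcal B):=\mathbb P_n^{\mathbb M}\big(\{\mathcal A\in\mathbf E_n:\mathcal A{\restriction}\sigma_j=\mathcal B\}\big)=2^{H^{(j)}(\mathcal B)}\,\omega(\mathcal B)/Z_n^{\mathbb M}.$$
Grouping the structures of $\mathbf E_n$ by their reducts, and then using Lemma A.3, we get
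$$\begin{aligned}\operatorname{ov}(\mathbb P_n^{\mathbb M},\mathbb P)&\le\mathbb P(\mathbf W_n\setminus\mathbf E_n)+\operatorname{ov}(\mathbb Q,\mathbb P_j)\\&\le\mathbb P(\mathbf W_n\setminus\mathbf E_n)+2/n+\mathbb P_j\big(1/n\le\mathbb Q/\mathbb P_j\le n\big).\end{aligned}$$
If $\omega\ge1/2$ and $1/n\le\mathbb Q/\mathbb P_j\le n$, then
$$H^{(j)}-\log\mathbb P_j\in\big[\log Z_n^{\mathbb M}-\log n,\ \log Z_n^{\mathbb M}+\log n+1\big].$$
This interval has length at most $3\log n$. Lemmas A.1 and B.6 therefore give $\operatorname{ov}(\mathbb P_n^{\mathbb M},\mathbb P)\lesssim\Lambda\varepsilon_n$. The two bounds on $\Lambda$ in Theorem A.4(b) yield Theorem 2.6(a) and the version in Remark 2.7. $\square$

## Appendix C. Proof of Theorem 5.1

The idea is to let the structure encode $\lfloor\log n\rfloor$, so that an MLN can use this number in its energy. We order a random structure by degrees, as in [1].

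We also use the theorem of Saluja, Subrahmanyam and Thakur [16]: for every $\#\mathrm P$ function $f$ on ordered finite structures there is a first-order formula $\varphi(\bar T,\bar z)$, with free relation variables $\bar T$, such that $f(\mathcal A)$ is the number of pairs $(\bar T,\bar z)$ satisfying it in $\mathcal A$.

Let $F$ have arity 6, and let the *degree* of $a$ be the number of $\bar b$ with $F(a,\bar b)$. Call an $\{F\}$-structure *separated* if all degrees are distinct. In a uniformly random structure the degrees are independent binomial variables with $n^5$ trials. It is therefore separated with probability $1-O(n^2\cdot n^{-5/2})$.

Consider the ordered $\{F,<,U\}$-structures in which the degree increases strictly along $<$ and $U$ consists of the first $\lfloor\log n\rfloor$ elements. This class is decidable in polynomial time. Apply the quoted theorem to its indicator function, represent $\bar z$ by singleton unary relations, and add the axioms of a linear order.

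We obtain a language $\tau\supseteq\{<,U\}$ and a sentence $\psi$ over $\{F\}\cup\tau$ with the following properties for large $n$. An $\{F\}$-structure has exactly one expansion satisfying $\psi$ if it is separated, and none otherwise. In this expansion $|U|=\lfloor\log n\rfloor$.

Let $\sigma$ consist of $F$ and, for each $Q\in\tau$, two symbols $Q^0,Q^1$ of arity $\operatorname{ar}(Q)+2$. Call an atom $Q^i(\bar a,b,c)$ *sparse* if the $\{F\}$-reduct is separated and the truth value of $Q(\bar a)$ in its expansion is $1-i$. Put $\beta=\alpha/2$ and define $q_n$ by
$$q_n/(1-q_n)=2^{-\beta\lfloor\log n\rfloor}.$$
In $\mathbb G$, let $F$ be the only parent of every other symbol. Give sparse atoms probability $q_n$ and all other atoms probability $1/2$. (For small $n$, use $1/2$ throughout.) These probabilities are isomorphism-invariant because the expansion is unique. Since $q_n=\Theta(n^{-\beta})$, they belong to $[n^{-\alpha},1-n^{-\alpha}]$ for large $n$.

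Choose an integer $t$ with $\beta t(t-1)>t+\rho$. Let $\widehat Q(\bar x)$ say that there are distinct $y_1,\dots,y_t$ with $Q^1(\bar x,y_i,y_j)$ for all $i\ne j$. Let $\chi$ result from $\psi$ by replacing each $Q\in\tau$ with $\widehat Q$.

Condition on a separated $\{F\}$-reduct. If $Q(\bar a)$ is true in the expansion, then $\widehat Q(\bar a)$ fails with exponentially small probability, as one sees from $\lfloor n/t\rfloor$ disjoint sets of candidates. If $Q(\bar a)$ is false, then $\widehat Q(\bar a)$ has probability at most $n^tq_n^{t(t-1)}=o(n^{-\rho})$. A union bound gives $\mathbb P_n^{\mathbb G}(\chi)\to1$.

In any model $\mathcal A$ of $\chi$, the relations $\widehat Q$ form the unique expansion. Hence $|\widehat U(\mathcal A)|=\lfloor\log n\rfloor$, and the number of true sparse atoms is
$$Y(\mathcal A):=\sum_{Q\in\tau}\Big(\big|(Q^1(\bar x,y,z)\wedge\neg\widehat Q(\bar x))(\mathcal A)\big|+\big|(Q^0(\bar x,y,z)\wedge\widehat Q(\bar x))(\mathcal A)\big|\Big).$$
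Exactly one of $Q^0(\bar a,b,c)$ and $Q^1(\bar a,b,c)$ is sparse, so the total number of sparse atoms depends only on $n$. On the models of $\chi$, therefore, $\mathbb P_n^{\mathbb G}$ is proportional to $2^{-\beta|\widehat U(\mathcal A)|Y(\mathcal A)}$.

By Remark 2.2(a), there is an MLN $\mathbb M$ with energy
$$|\chi(\mathcal A)|\cdot\big(n^{\rho+1}-\beta\,|\widehat U(\mathcal A)|\,Y(\mathcal A)\big).$$
This is $n^{\rho+1}-O(n^\rho\log n)$ on the models of $\chi$ and 0 elsewhere. As $|\mathbf W_n|\le2^{rn^\rho}$, we get $\mathbb P_n^{\mathbb M}(\chi)\to1$. The two distributions coincide when conditioned on $\chi$, so $\mathbb M$ and $\mathbb G$ are asymptotically equivalent.

Finally, in a structure with the $(t+1)$-extension property every element satisfies $\widehat U$, so $\chi$ fails. By Lemma A.1, the probability of $\chi$ tends to 0 under every local LBN. $\square$

## Appendix D. Proof of Theorem 5.2

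(a) Compute $\mathbb M^*$ and run the procedure of Section B.3 for every enumeration of $\sigma$. If some run removes all symbols, then $\mathbb M^*$ is a local LBN. If none does, then Section B.4, applied to $\mathbb M^*$, shows that $\mathbb M^*$ is asymptotically singular to every local LBN, and hence is not one.

It remains to see that the procedure is effective. A 0-polynomial is determined by the finitely many $c_S$ with $S$ lying in $[k]$. All their coefficients belong to the set
$$\{\log a: a\text{ is a positive real algebraic number}\}.$$
Indeed, this set contains the rationals and is closed under rational linear combinations and under $h\mapsto\log(1+2^h)$. If $\log a$ is represented by $a$, these operations and the test for equality are computable. The second sentence of (a) now follows from Corollary 2.8(a).

(b) By the negative solution of Hilbert's tenth problem [11], there is a fixed $l$ for which it is undecidable whether a polynomial $P\in\mathbb Z[y_1,\dots,y_l]$ has a zero in the nonnegative integers. Let $\sigma=\{Q_1,\dots,Q_l,R\}$, with all symbols unary. Put $y_i=|Q_i(\mathcal A)|$ and $x=|R(\mathcal A)|$. From $P$ we compute the quantifier-free MLN $\mathbb M$, with integer weights, that Remark 2.2(b) associates with
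$$\Phi=x(n-x)\big(1-P(\bar y)^2\big)-x-\sum_iy_i .$$

If $P$ has no zero, then $\Phi\le-x-\sum_iy_i$, and the only maximizer is the structure with all relations empty. So $\mathbb M$ is asymptotically equivalent to the LBN in which all probabilities are 0.

Suppose that $P$ has a zero, and let $s$ be the least value of $\sum_iy_i$ at a zero. For large $n$, every maximizer satisfies $\sum_iy_i=s$ and $|x-n/2|\le1$. Let $\mathbb G$ be any LBN, and condition on the relations that precede $R$ in a topological order of its graph.

If these relations extend to a maximizer, then $n'\ge n-s$ elements satisfy none of them. By isomorphism invariance, the number of these elements that satisfy $R$ is binomial with $n'$ trials. In a maximizer this number is within $2s+1$ of $n'/2$. By Stirling's formula, that has probability $O(n^{-1/2})$, uniformly in the success probability. Hence the $\mathbb P_n^{\mathbb G}$-probability of the set of maximizers tends to 0, and $\mathbb M$ is asymptotically singular to $\mathbb G$. $\square$
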